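# Optimal Prototyping with Noisy Measurements: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm evaluates finitely many prototypes one at a time, pays for each noisy evaluation, and launches at most one evaluated prototype. When the prototypes are independent, their values have finite means, and the firm maximizes undiscounted expected profit, a fidelity-adjusted reservation price policy is optimal. Bhaskaran and Erat (2024) obtain this result by appealing to the theorem of Weitzman (1979). **Methodology and Results:** We give a short proof that assumes no result from search theory. As in Kleinberg, Waggoner and Weyl (2016), we replace each evaluation fee by a royalty with the same mean. We then replace the rest of their argument by one observation. The policy always compares two numbers, the best value in hand and the next reservation price. Net of royalties, no policy earns more than the larger of the two at any stage, and the reservation price policy earns exactly that amount at some stage. The proof uses no capped values, exposure condition, interchange of evaluations, dynamic programming, or induction. **Managerial Insights:** Within this model, the comparison that tells the firm when to stop also certifies that its policy is optimal.

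**Keywords:** testing, fidelity, sequential search, Pandora's box, reservation prices

## 1 Introduction

A firm with several candidate designs must decide which to test first and when to stop testing. Bhaskaran and Erat (2024) study these decisions when a test gives only a noisy reading of a design's value. For independent designs, their main result (their Theorem 1) assigns each design a reservation price. The firm tests in decreasing order of these prices and stops once its best posterior mean is at least the next price.

Their proof converts the problem into the Pandora's box problem and then invokes Weitzman (1979). The conversion is a conditional expectation, so the difficulty lies in the cited theorem. The simplest proof of that theorem known to us is due to Kleinberg et al. (2016). It caps each value at its reservation price, bounds every policy by the largest capped value, and establishes two properties of the reservation price policy which together show that the bound is attained. The example below suggests a more direct argument.

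### Fees as Royalties: An Illustrative Example

Consider three independent prototypes that each cost 1 to evaluate, and an outside option of 0. After evaluation, their posterior means are 4 or 11 for the first, 0 or 8 for the second, and 0 or 5 for the third, with equal probabilities. Their reservation prices are 9, 6 and 3.

Suppose the testing laboratory waives its fee and instead charges the amount, if any, by which a prototype's posterior mean exceeds its reservation price. This royalty averages 1, so every policy has the same expected profit as before.

Now let the first prototype show 4. Launching it nets at most 4. Launching another nets at most 6, because the royalty takes any excess. Hence no policy can net more than 6, even with hindsight.

The reservation price policy evaluates the second prototype. If it shows 8, the firm pays a royalty of 2, stops, and nets 6. If it shows 0, the same reasoning lowers the ceiling to $\max\{4,3\}=4$, and the firm stops and nets 4. In both cases the firm earns an amount that no policy can exceed.

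The example raises two questions:

1. Does the reservation price policy always reach a ceiling of this kind?
2. Is that fact enough to prove the theorem for an arbitrary measurement technology?

For independent prototypes with finite mean values, the answer to both is yes. Our contribution is the resulting proof. The theorem is not new, and neither is the royalty. The simplification concerns everything that follows the royalty, which reduces to an upper bound with two cases and an equality with two cases.

We review earlier proofs in §2 and state the model and the theorem in §3. Two consequences appear in §4, and §5 relaxes independence. §6 compares the proofs and concludes.

## 2 Review of Related Literature

Two lines of work bear on this article: models of prototype testing, which supply the problem, and proofs of the reservation price rule, which supply the standard of comparison.

### 2.1 Testing and prototyping

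Loch et al. (2001) compare parallel and sequential testing and allow tests to be imperfect. Erat and Kavadias (2008) study what one test teaches about related designs. Bhaskaran and Erat (2024) allow a general joint distribution for a prototype's value and its measurement, and go on to study the choice of fidelity. We adopt their model and their use of posterior means. Their results on the choice and pricing of fidelity are outside our scope.

### 2.2 Proofs of the reservation price rule

Weitzman (1979) argues by induction and an interchange of evaluations. Olszewski and Weber (2015) derive the rule from the Gittins index theorem. Choi (2026) gives an inductive proof that compares two regrets, computed with the envelope theorem.

The closest work is Kleinberg et al. (2016, §2.2), which builds on the prevailing charge of Weber (1992). They finance each inspection by selling a call option struck at the reservation price, and our royalty is the payout of that option. The plan of changing the accounts so that policies can be compared outcome by outcome also belongs to these authors. Armstrong (2017) and Choi et al. (2018) develop the same capped-value representation for consumer search, and Bowers and Waggoner (2024) extend the method to nested inspections. Capped values also give a candidate value function that can be checked against the Bellman equation, as Vu et al. (2026) do for staged search.

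Our proof bounds profit by the two numbers in the stopping test and never introduces capped values. We are not aware of an earlier proof that proceeds this way. The resulting bound agrees with the capped-value bound (Proposition 1), through a min–max identity of the bottleneck type studied by Edmonds and Fulkerson (1970).

## 3 General Model of Noisy Experimentation

There are $N$ prototypes. Prototype $i$ has true value $P_i$, with $E|P_i|<\infty$. Evaluating it costs $w_i\ge0$ and reveals a measurement $m_i$. The pairs $(P_i,m_i)$ are independent across $i$, and the joint distribution within each pair is arbitrary. Prototype 0 denotes an outside option of known value $P_0=v$. Bhaskaran and Erat take $v=0$.

A *policy* evaluates prototypes one at a time, each at most once, and eventually stops. Its decisions are measurable functions of the measurements seen so far and, if it randomizes, of an independent random seed. Let $A$ be the set of prototypes it evaluates and $B\in A\cup\{0\}$ the one it accepts. The firm maximizes the expected profit

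$$E\Big[P_B-\sum_{i\in A}w_i\Big].$$

### Formulation & Analysis of the Reservation Price Rule

Define the fidelity-adjusted values[^1]

$$X_0\stackrel{\text{def}}{=}v,\qquad X_i=Q_i(m_i)\stackrel{\text{def}}{=}E[P_i\mid m_i]\quad(i=1,\dots,N).$$

The *fidelity-adjusted reservation price* $R_i$ is the smallest solution of[^2]

$$E\big[(X_i-R_i)^+\big]=w_i. \tag{1}$$

Number the prototypes so that $R_1\ge\dots\ge R_N$, and set $R_{N+1}=-\infty$. Let

$$V_n\stackrel{\text{def}}{=}\max\{X_0,\dots,X_n\},$$

and let $B_n$ be the last index in $\{0,\dots,n\}$ attaining this maximum. After $n$ evaluations, the *reservation price rule* stops and accepts $B_n$ if $V_n\ge R_{n+1}$, and otherwise evaluates prototype $n+1$.

**Theorem 1** (Weitzman, 1979; Bhaskaran and Erat, 2024). *Suppose the pairs $(P_i,m_i)$ are independent, $E|P_i|<\infty$, and $w_i\ge0$. Then the reservation price rule maximizes expected profit over all policies. Moreover, after prototypes $1,\dots,n$ have been evaluated $(0\le n\le N)$, it is optimal to stop and accept $B_n$ if and only if $V_n\ge R_{n+1}$. Otherwise it is optimal to evaluate prototype $n+1$.*

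The complete proof is in the Technical Appendix. It works with the *profit net of royalties*,

$$Y\stackrel{\text{def}}{=}X_B-\sum_{i\in A}(X_i-R_i)^+, \tag{2}$$

and has three steps:

1. For every policy, $E[Y]$ is its expected profit.
2. For every policy and every $n$, we have $Y\le\max\{V_n,R_{n+1}\}$.
3. For the reservation price rule, equality holds for some $n$.

Only the first step involves probability. Intuitively, the second holds because the first $n$ prototypes are worth at most $V_n$, while the royalty limits each of the others to $R_{n+1}$. The third holds because the rule evaluates for free until it either stops with $V_n$ or pays a single royalty that leaves it exactly $R_{n+1}$.

## 4 Structural Properties of the Optimal Policy

### 4.1 The optimal profit

The three steps also identify the value of the problem.

**Proposition 1.** *Under the assumptions of Theorem 1, the optimal expected profit is $E[Y^*]$, where*

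$$Y^*\stackrel{\text{def}}{=}\min_{0\le n\le N}\max\{V_n,R_{n+1}\}.$$

*A policy is optimal if and only if $Y=Y^*$ almost surely. Furthermore,*

$$Y^*=\max\Big\{v,\ \max_{1\le i\le N}\min\{X_i,R_i\}\Big\}.$$

The last expression is the benchmark of Kleinberg et al. (2016). Writing it as a minimum is what shortens the proof: every term of the minimum is an upper bound, so the rule has to match only one term.

### 4.2 Normal values and normal noise

Theorem 1 also yields the policy in Theorem 2 of Bhaskaran and Erat (2024). For $w>0$, let $R(w)$ solve $E[(Z-R(w))^+]=w$, where $Z$ is standard normal.

**Proposition 2.** *In the model of §3, let $w_i>0$, $P_i\sim N(\mu_i,\sigma_i^2)$ and $m_i=P_i+\epsilon_i$, where $\epsilon_i\sim N(0,1/\tau_i^2)$ is independent of $P_i$ and $\sigma_i,\tau_i>0$. Put $\theta_i=\sqrt{1+1/(\tau_i\sigma_i)^2}$. Then Theorem 1 holds with*

$$X_i=\mu_i+\frac{m_i-\mu_i}{\theta_i^2},\qquad R_i=\mu_i+\frac{\sigma_i}{\theta_i}\,R\Big(\frac{w_i\theta_i}{\sigma_i}\Big).$$

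## 5 An Extension to Dependent Prototypes

In comparing the expected profits of policies, independence enters only through two conditional means in the first step. We may assume these directly.

**Proposition 3.** *Keep the model of §3, but replace independence across prototypes by the assumption that, for each $i$, almost surely,*

$$E[P_i\mid m_1,\dots,m_N]=X_i,\qquad E\big[(X_i-R_i)^+\mid (m_j)_{j\ne i}\big]=w_i.$$

*Then the reservation price rule maximizes ex-ante expected profit.*

For example, let measurements be exact and $w_i=2$. Let each prototype be worth 10 if its own independent fair coin lands heads, and otherwise a common random amount in $[0,2]$ that is independent of the coins. Both conditions hold with $R_i=6$, although the values may be dependent. The argument of Kleinberg et al. (2016) adapts to these assumptions in the same way.

## 6 Discussion & Conclusions

Table 1 sets our proof beside the simplest earlier one that we know.

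| | Kleinberg et al. (2016) | This article |
|---|---|---|
| First step | Replace each fee by $(X_i-R_i)^+$ | The same |
| Further notions | Capped values; exercising in the money | None |
| Upper bound | A lemma for each prototype, with an equality condition, then summed and bounded by the largest capped value | One inequality, $Y\le\max\{V_n,R_{n+1}\}$ |
| To be shown of the rule | (a) It accepts every evaluated prototype with $X_i>R_i$; (b) its choice has the largest capped value among all prototypes, evaluated or not | Its profit net of royalties equals one of the bounds |

*Table 1: What the two proofs require.*

The earlier proof is already short, and the gain over it is correspondingly modest. We keep its first step, remove its two auxiliary notions, and replace its two properties of the rule by one equality. That proof states (a) and (b) without derivation, whereas Claim 3 below gives our verification in full. The verification only follows the rule's own path and never ranks its choice against the other prototypes.

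Our argument is specific to choosing one prototype, with one evaluation per prototype and no discounting. Capped values remain useful for auctions, matching and staged inspection, which we do not treat. We also require that a prototype be evaluated before launch. Without that requirement the rule can fail to be optimal (Doval, 2018).

## Technical Appendix

### Proof of Theorem 1

Let $Y$ be as in (2). Call $(X_i-R_i)^+$ the royalty on prototype $i$.

**Claim 1.** *The expected profit of any policy is $E[Y]$.*

*Proof.* The choice $B$ is a function of the measurements and the seed. Given all of these, $P_i$ has conditional mean $X_i$, by independence. Hence $E[P_B]=E[X_B]$.

A policy does not see $m_i$ before deciding to evaluate $i$. The event $\{i\in A\}$ is therefore determined by the seed and the other measurements, and so is independent of $X_i$. By (1),

$$E\big[1_{\{i\in A\}}(X_i-R_i)^+\big]=\Pr(i\in A)\,w_i.$$

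Summing over $i$ gives the claim. ■

Now fix a realization of the seed and of all $N$ measurements. This defines $V_0,\dots,V_N$, whichever prototypes a policy evaluates.

**Claim 2.** *For every policy and every $n\in\{0,\dots,N\}$, we have $Y\le\max\{V_n,R_{n+1}\}$.*

*Proof.* Royalties are nonnegative. If $B\le n$, then $Y\le X_B\le V_n$. If $B>n$, then $B\in A$, and so

$$Y\le X_B-(X_B-R_B)^+\le R_B\le R_{n+1}.\qquad ■$$

**Claim 3.** *For the reservation price rule, $Y=\max\{V_n,R_{n+1}\}$ for some $n$.*

*Proof.* Follow the rule until it first stops or pays a positive royalty. Let $n$ be the number of royalty-free evaluations made by then.

- If it stops, then $Y=V_n\ge R_{n+1}$.
- If it pays a royalty on prototype $n+1$, then $X_{n+1}>R_{n+1}>V_n$. Since $R_{n+1}\ge R_{n+2}$, it then stops and accepts $n+1$. Thus $Y=X_{n+1}-(X_{n+1}-R_{n+1})=R_{n+1}>V_n$. ■

By Claims 2 and 3, the rule's $Y$ is at least that of any other policy in every realization. By Claim 1, the rule is optimal.

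It remains to read off the statement about stage $n$. Given $m_1,\dots,m_n$, independence makes the remaining problem an instance of the same model, with prototypes $n+1,\dots,N$ and outside option $V_n$. The rule is optimal in that instance. So it is optimal to stop if $V_n\ge R_{n+1}$, and to evaluate $n+1$ otherwise.

In the latter case, stopping is strictly worse. Evaluating $n+1$ and then stopping gains $E[(X_{n+1}-r)^+]-w_{n+1}$ at $r=V_n$. This is positive because the left side of (1) is nonincreasing and (1) has no solution below $R_{n+1}$. ■

### Proof of Proposition 1

By Claims 2 and 3, every policy has $Y\le Y^*$, and the rule has $Y=Y^*$. Claim 1 then gives the first two assertions.

Let $K$ denote the right side of the last identity. For any $n$, we have $v\le V_n$, and $\min\{X_i,R_i\}$ is at most $V_n$ if $i\le n$ and at most $R_{n+1}$ if $i>n$. Hence $K\le Y^*$. Conversely, the rule's $Y$ is at most $v$ if $B=0$, and at most $X_B-(X_B-R_B)^+=\min\{X_B,R_B\}$ otherwise. Hence $Y^*\le K$. ■

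### Proof of Proposition 2

We have $\operatorname{Cov}(P_i,m_i)=\sigma_i^2$ and $\operatorname{Var}(m_i)=\sigma_i^2\theta_i^2$. The conditional mean formula for jointly normal variables gives the stated $X_i$, which is distributed as $\mu_i+s_iZ$ with $s_i=\sigma_i/\theta_i$. Equation (1) becomes

$$E\Big[\Big(Z-\frac{R_i-\mu_i}{s_i}\Big)^+\Big]=\frac{w_i}{s_i},$$

so $R_i=\mu_i+s_iR(w_i/s_i)$. ■

### Proof of Proposition 3

The seed is independent of all values and measurements, so both assumed conditional means are unchanged if we also condition on it. The first gives $E[P_B]=E[X_B]$. Since $\{i\in A\}$ is determined by the seed and $(m_j)_{j\ne i}$, the second gives $E[1_{\{i\in A\}}(X_i-R_i)^+]=\Pr(i\in A)\,w_i$. Thus Claim 1 holds. Claims 2 and 3 hold in every realization without any distributional assumption, so the rule is optimal. ■

[^1]: Bhaskaran and Erat describe $Q_i$ as this conditional expectation and $g_i$ as the density of $X_i$, and we follow that description. As printed, their equation (1) normalizes by an integral over $m$ where one over $P$ is needed, and their equation (2) omits a Jacobian. Working with $X_i$ directly requires neither densities nor monotonicity of $Q_i$. Independence across prototypes is implicit in their formulation.

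[^2]: This is their equation $E[\max\{R,X_i\}]-R=w_i$. The function $r\mapsto E[(X_i-r)^+]$ is continuous and nonincreasing, with limits $\infty$ and $0$. A smallest solution therefore exists unless $w_i=0$ and $X_i$ is unbounded above. In that case set $R_i=+\infty$ and $(X_i-R_i)^+=0$. Equation (1) and the proof of Theorem 1 remain valid.
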